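\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\begin{center}
{\Large\bf Nearly Ideal Secret Sharing Schemes\\[2pt] for Weighted Games with Comparable Weights}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{center}
\begin{minipage}{0.92\textwidth}
{\bf Abstract.} The work of Beimel, Tassa and Weinreb, of Farr\`as and Padr\'o, and of Hameed and Slinko shows that very few weighted threshold access structures are ideal. The others can be realized by Shamir's scheme, but its information ratio is the largest \emph{integer} weight. This may be exponential in the number of players even when their real weights are close to each other. We show that this cost disappears for long secrets. Every weighted threshold access structure with positive real weights $w_i$ has a perfect linear scheme, for a sufficiently long secret, in which the share of player $i$ is at most $4w_i/w_{\min}$ times as long as the secret. In the worst case this is optimal up to the factor~4, also among nonlinear schemes: for every set $\Omega$ of positive reals, the supremum of the optimal information ratios of the structures with weights in $\Omega$ lies between $K$ and $4K$, where $K=\sup\Omega/\inf\Omega$. We also find, up to an absolute constant factor, the optimal information ratio of every structure with two weights.
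\end{minipage}
\end{center}
\bigskip

\section{Introduction}

In a perfect secret sharing scheme the winning coalitions of a simple game can recover the secret, while the losing ones learn nothing about it. The cost of the scheme is measured by its information ratio, which is the length of the largest share divided by the length of the secret. This ratio is at least~1, and the schemes that attain 1 are called ideal.

Weighted games appear already in the paper of Shamir (1979). He proposed to write the game with integer weights and to give a player of weight $w$ exactly $w$ shares of a threshold scheme. The information ratio is then the largest integer weight. Beimel, Tassa and Weinreb (2008) asked for which weighted games it can be brought down to~1. Their work was continued by Farr\`as and Padr\'o (2012) and by Hameed and Slinko (2015), who described the ideal weighted games as compositions of $k$-out-of-$n$ games and at most one further game with two or three classes of players. This is a very small family. It remains to understand what the other weighted games cost, and which feature of the weights is responsible for that cost.

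Beimel and Weinreb (2006) realized every weighted game on $n$ players with shares of size $n^{O(\log n)}$; see also Farr\`as and Guiot (2025). Morillo, Padr\'o, S\'aez and Villar (1999) obtained the ratio $O(\log n)$ when all minimal winning coalitions are pairs. Padr\'o and S\'aez (2000) gave bounds for games with two weights. Csirmaz, Mat\'u\v{s} and Padr\'o (2021) found the exact ratio for a family of games with weights $1$ and $w$, and it tends to $w$ as the games grow. Another line of work makes the shares shorter by changing the game. It either leaves a gap between the coalitions that must win and those that must lose (Benhamouda, Halevi \& Stambler, 2023; Garg et al., 2023) or approximates the game by another one (Farr\`as \& Guiot, 2024).

In this paper the game is not changed and the schemes are perfect. We call the quotient $K=w_{\max}/w_{\min}$ of a system of positive real weights its \emph{spread}, and we prove that
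\begin{center}
\emph{every weighted game of spread $K$ has a perfect linear scheme\\ with information ratio at most $4K$, provided the secret is long enough.}
\end{center}
For example, if no player is more than twice as heavy as another, then the ratio is at most 8, whatever the quota, the number of players and the number of distinct weights. We know of no earlier bound that depends on the spread alone. We also show that the ratio is at least $K-o(1)$ in games with many light players, many heavy players and a quota far from both extremes.

Section~2 contains the definitions. In Section~3 we put into a convenient form the amortized conditional disclosure of secrets of Applebaum and Arkis (2018), which builds on an idea of Potechin (2017). This is the source of the constant~4.

Section~4 contains the construction. We start from the Chinese remainder scheme of Asmuth and Bloom (1983) in its polynomial form (Galibus \& Matveev, 2007). The new idea is to take the binomials $z^{w_i}-\gamma_i$ as moduli. The shares of a coalition of weight $w$, close to the quota, then link the $j$th coefficient of the dealer's polynomial with its $(j+w)$th coefficient. They do so for up to $w_{\min}$ values of $j$ at once. Each of these links records the exact value of $w$, and so each can be made to guard its own part of the secret.

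In Section~5 we prove the lower bound. It repeats the chain argument of Csirmaz (1997) along a path that crosses the quota many times. For two weights of which one divides the other, the same limit was obtained by Csirmaz et al.\ (2021).

In Section~6 we combine the two bounds. We conclude that the games with weights from a given set have bounded information ratio if and only if that set has finite spread. We also settle all games with two weights up to a constant factor, and we find the finite sets of integer weights for which Shamir's ratio is optimal in the worst case.

The Appendix deals with the length of the secret. Suppose the weights are integers and the least of them is $d\ge2$. The scheme of Section~4 uses a secret of $d2^d$ field elements. We show that a length quasi-polynomial in $d$ is enough for the ratio $(4+\varepsilon)K$, and that $d$ field elements are enough for the ratio $2\lceil\log_2d\rceil K$. We claim no improvement for one-bit secrets.

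\section{Preliminaries}

\subsection{Simple Games}

A \emph{simple game} is a pair $G=(P,W)$, where $P=\{1,\ldots,n\}$ is the set of players and $W$ is a family of subsets of $P$ closed under taking supersets. The coalitions in $W$ are \emph{winning} and the others are \emph{losing}. We always assume that $P$ wins and $\emptyset$ loses. Given weights $w_1,\ldots,w_n$, we write $w(X)=\sum_{i\in X}w_i$.

\begin{definition}
The game $G$ is \emph{weighted}, with weights $w_1,\ldots,w_n$ and quota $q$, if a coalition $X$ wins exactly when $w(X)\ge q$. We then write $G=[q;w_1,\ldots,w_n]$.
\end{definition}

All weights in this paper are positive. In a weighted game a player of weight zero needs no share and may be deleted. The next example shows how far the spread can be from the size of the integer weights.

\begin{example}
For each $i=0,\ldots,k-1$ take two pairs of players, each pair having weights $2^k$ and $2^k+2^i$, and let $q=(2k+1)2^k$. This game has $4k$ players and spread $3/2$. Every integer representation of it has a weight of at least $2^{k-2}$.
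\end{example}

Indeed, a coalition with one player from each pair encodes two $k$-bit numbers, and it wins when their sum is at least $2^k$. Fix an integer representation. In each of the two pairs with index $i$ subtract the new weight of the first player from that of the second, and let $e_i$ be the sum of these two differences. Put exactly one 1 in each binary position above $i$. Two 1s in position $i$ and none below it give a winning coalition. No 1s in position $i$ and two in every position below it give a losing one. Hence $e_i>e_0+\cdots+e_{i-1}$, and $e_i\ge2^i$ by induction.

In the other direction, passing to integers never has to increase the spread.

\begin{lemma}\label{integer}
Let $G=[q;w_1,\ldots,w_n]$ have least weight $a$. Then $G$ has a representation with positive integer weights $v_i$ and least weight $d$ such that $v_i/d\le w_i/a$ for all $i$.
\end{lemma}

\begin{proof}
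We may assume that $a=1$. Let $\eta>0$ be the least weight of a winning coalition minus the largest weight of a losing one. Take an integer $d>n/\eta$ and put $v_i=\lfloor dw_i\rfloor$. If $X$ wins and $Y$ loses, then $v(X)\ge dw(X)-n>dw(Y)\ge v(Y)$.
\end{proof}

\subsection{Secret Sharing Schemes}

A \emph{perfect scheme} for $G$ consists of finitely valued random variables $S_0,S_1,\ldots,S_n$, the secret and the shares, with Shannon entropy $H(S_0)>0$. The shares of a winning coalition must determine $S_0$, and those of a losing coalition must be independent of $S_0$. For $X,Y\subseteq P\cup\{0\}$ we put
\[
h(X)=H\bigl((S_i)_{i\in X}\bigr)/H(S_0),\qquad h(X\mid Y)=h(X\cup Y)-h(Y).
\]
The \emph{information ratio} of the scheme is $\max_{i\in P}h(i)$. Its infimum over all perfect schemes for $G$ is the \emph{optimal information ratio} $\sigma(G)$.

If $X$ loses and $X\cup\{i\}$ wins, then adjoining $0$ adds 1 to $h(X)$ and nothing to $h(X\cup\{i\})$. Therefore
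\begin{equation}\label{pivot}
h(i\mid X)=1+h(i\mid X\cup\{0\}).
\end{equation}
In particular, $\sigma(G)\ge1$.

A \emph{linear scheme} over a finite field $\F$ is given by a finite-dimensional vector space $E$ and linear maps $S_i\colon E\to\F^{\ell_i}$, $i=0,\ldots,n$, which are applied to a uniformly random $f\in E$. Let $E_X$ be the space of all $f$ with $S_i(f)=0$ for every $i\in X$. Given the shares of $X$, the vector $f$ is uniform on a coset of $E_X$. So the scheme is perfect for $G$ provided that
\begin{equation}\label{linear}
S_0(E_X)=0\ \text{ for winning $X$},\qquad S_0(E_X)=\F^{\ell_0}\ \text{ for losing $X$}.
\end{equation}
We call $\ell_i/\ell_0$ the \emph{relative size} of the $i$th share. It is an upper bound for $h(i)$.

\section{Switches}

The following notion is a linear form of two-party conditional disclosure of secrets (Gertner, Ishai, Kushilevitz \& Malkin, 2000). The cost that will matter for us is the dimension of the ambient space.

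\begin{definition}
Let $J,M$ be finite sets and $\pi\colon J\times M\to\{0,1\}$. A \emph{switch} for $\pi$ of \emph{dimension} $s$ and \emph{capacity} $c\ge1$ consists of subspaces $U_j$, $j\in J$, and $V_m$, $m\in M$, of $\F^s$ and of surjective linear maps $L_j\colon U_j\to\F^c$ such that
\[
L_j(U_j\cap V_m)=
\begin{cases}
0&\text{if $\pi(j,m)=1$},\\
\F^c&\text{if $\pi(j,m)=0$}.
\end{cases}
\]
\end{definition}

The next lemma is an adaptation of the construction of Applebaum and Arkis (2018).

\begin{lemma}\label{switch}
Suppose that $\pi(j,m)=\langle a_j,b_m\rangle$ for some vectors $a_j,b_m\in\F_2^\rho$. Then over every finite field $\pi$ has a switch of dimension $4\cdot2^\rho$ and capacity $2^\rho$. For an arbitrary $\pi$ one may take $\rho=|M|$.
\end{lemma}

\begin{proof}
In the space $A=\F_2^{\rho+2}$ put $a_j'=(a_j,1,0)$, $b_m'=(b_m,0,1)$ and $e=({\bf 0},0,1)$. Then $a_j'$ and $e$ are linearly independent, $\langle a_j',b_m'\rangle=\pi(j,m)$ and $\langle e,b_m'\rangle=1$. The ambient space of the switch is the space of all functions $v\colon A\to\F$. Define
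\begin{align*}
U_j&=\{v\mid v(x+a_j')=v(x)\text{ for all }x\},\\
V_m&=\{v\mid v(x)=0\text{ whenever }\langle x,b_m'\rangle=1\},\\
(L_jv)(x)&=v(x)+v(x+e).
\end{align*}
The map $L_j$ takes $U_j$ into the space $Q_j$ of functions that are invariant under the translations by $a_j'$ and by $e$. This space has dimension $2^\rho$, and we identify it with $\F^{2^\rho}$.

If $\pi(j,m)=1$, then for every $x$ one of the points $x$ and $x+a_j'$ has inner product 1 with $b_m'$. Hence $U_j\cap V_m=0$.

Now let $b\in A$ satisfy $\langle a_j',b\rangle=0$ and $\langle e,b\rangle=1$, and let $u\in Q_j$. Put $v(x)=u(x)$ if $\langle x,b\rangle=0$ and $v(x)=0$ otherwise. Then $v\in U_j$. Exactly one of $x$ and $x+e$ is orthogonal to $b$, so $L_jv=u$. The choice $b=e$ shows that $L_j$ is surjective. If $\pi(j,m)=0$, the choice $b=b_m'$ shows that $L_j(U_j\cap V_m)=Q_j$.

For the last claim let $a_j=(\pi(j,m))_{m\in M}$ and let the $b_m$ be the unit vectors.
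\end{proof}

\section{Schemes with Binomial Moduli}

\subsection{The construction}

In this subsection $w_1,\ldots,w_n$ are positive integers, $d$ is the least of them, and $\F$ is a finite field with more than $w(P)$ elements.

\begin{lemma}\label{binomial}
There are nonzero $\gamma_1,\ldots,\gamma_n\in\F$ for which the polynomials $p_i=z^{w_i}-\gamma_i$ are pairwise coprime. For every nonempty coalition $X$ the product $p_X=\prod_{i\in X}p_i$ has the form
\begin{equation}\label{gap}
p_X=c_X+\bigl(\text{terms of degrees from $d$ to $w(X)-d$}\bigr)+z^{w(X)},\qquad c_X\ne0.
\end{equation}
\end{lemma}

\begin{proof}
Choose the $\gamma_i$ one at a time. The polynomials $p_1,\ldots,p_{i-1}$ have fewer than $w(P)$ roots $\alpha$ in the algebraic closure of $\F$, and $\gamma_i$ only has to differ from $0$ and from all the $\alpha^{w_i}$. Every exponent in $p_X$ is the weight of a subset of $X$. If that subset is nonempty and proper, its weight lies between $d$ and $w(X)-d$.
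\end{proof}

We will work with polynomials $f=\sum_tf_tz^t$ whose coefficients are vectors in $\F^s$. They are multiplied and divided by scalar polynomials coordinatewise. Coefficients with a negative index, or with an index above the degree, are zero. The two gaps in \eqref{gap} have the following effect.

\begin{lemma}\label{link}
Let $X$ be a nonempty coalition and $T$ a positive integer. Suppose that $f=p_Xg$, where $\deg g<d$ and $\deg f<T+d$. Then
\[
f_j=c_Xg_j\quad(0\le j<d),\qquad f_{T+m}=g_{T+m-w(X)}\quad(0\le m<d).
\]
\end{lemma}

\begin{proof}
The first formula holds because $p_X\equiv c_X\pmod{z^d}$. For the second, note that $p_X-z^{w(X)}$ has degree at most $w(X)-d$. Hence $f-z^{w(X)}g$ has degree at most $\deg f-d$, which is less than $T$.
\end{proof}

So $f_j$ and $f_{j+w(X)}$ are proportional vectors. If the dealer confines each of them to a subspace, both have to lie in the intersection, and a switch can then test the distance $w(X)$ between their positions. This does not even require the game to be weighted.

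\begin{proposition}\label{key}
Let $G$ be a simple game in which any two coalitions of equal weight are both winning or both losing. Let $T$ be the least weight of a winning coalition. Let $k$ be an integer, $1\le k\le d$, such that every losing coalition has weight at most $T+d-k$. Let $\pi$ be a $\{0,1\}$-valued function on $\{0,\ldots,k-1\}\times\{0,\ldots,d-1\}$ such that
\[
\pi(j,m)=
\begin{cases}
1&\text{if $T+m-j$ is the weight of a winning coalition},\\
0&\text{if $T+m-j$ is the weight of a losing coalition},
\end{cases}
\]
its other values being arbitrary. Suppose $\pi$ has a switch over $\F$ of dimension $s$ and capacity $c$. Then $G$ has a perfect linear scheme in which the secret consists of $kc$ elements of $\F$ and the $i$th share consists of $sw_i$ elements.
\end{proposition}

\begin{proof}
Let $E$ be the space of all polynomials $f$ of degree less than $T+d$, with coefficients in $\F^s$, such that
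\[
f_j\in U_j\quad(0\le j<k),\qquad f_{T+m}\in V_m\quad(0\le m<d).
\]
The two ranges of indices are disjoint, since $k\le d\le T$. The secret and the shares are
\[
S_0(f)=(L_0f_0,\ldots,L_{k-1}f_{k-1}),\qquad S_i(f)=f\bmod p_i.
\]
They have the stated lengths. The moduli are pairwise coprime, so for nonempty $X$ the space $E_X$ consists of the members of $E$ that are divisible by $p_X$. We check \eqref{linear}. For $X=\emptyset$ it holds because the maps $L_j$ are surjective.

Suppose that $X$ is winning and $f=p_Xg\in E_X$. Then $\deg g<T+d-w(X)\le d$, so Lemma~\ref{link} applies. Fix $j<k$ and put $m=w(X)+j-T$, which is nonnegative. If $m\ge d$, then $g_j=0$ by the bound on the degree, and so $f_j=0$. If $m<d$, then
\[
f_j=c_Xg_j=c_Xf_{T+m}\in U_j\cap V_m .
\]
Here $T+m-j=w(X)$, so $\pi(j,m)=1$. In both cases $L_jf_j=0$. Thus $S_0(E_X)=0$.

Suppose now that $X$ is losing and nonempty, and let $u_0,\ldots,u_{k-1}\in\F^c$ be arbitrary. For $j<k$ put $m_j=w(X)+j-T$. The bound on the weights of losing coalitions gives $m_j<d$. If $m_j\ge0$, then $\pi(j,m_j)=0$, and we can choose $g_j\in U_j\cap V_{m_j}$ with $L_jg_j=u_j/c_X$. If $m_j<0$, we choose any $g_j\in U_j$ with $L_jg_j=u_j/c_X$. Put $g=\sum_{j<k}g_jz^j$ and $f=p_Xg$.

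Then $\deg g<d$ and $\deg f\le w(X)+k-1<T+d$, so Lemma~\ref{link} applies again. It gives $f_j=c_Xg_j\in U_j$ and $L_jf_j=u_j$ for $j<k$. It also shows that $f_{T+m}$ equals $g_j$ if $m=m_j$ for some $j<k$, and is zero otherwise. In either case $f_{T+m}\in V_m$. Hence $f\in E_X$ and $S_0(f)=(u_0,\ldots,u_{k-1})$, as required.
\end{proof}

\subsection{Weighted and roughly weighted games}

\begin{theorem}\label{upper}
Let $G=[q;w_1,\ldots,w_n]$ have positive real weights, the least of which is $a$. Then $G$ has a perfect linear scheme in which the $i$th share has relative size at most $4w_i/a$ for every $i$. If the weights are integers, the secret may be taken to consist of $a2^a$ elements of any finite field with more than $w(P)$ elements.
\end{theorem}

\begin{proof}
By Lemma~\ref{integer} we may assume that the weights are integers, so that $d=a$. Losing coalitions have weight less than $T$. Hence Proposition~\ref{key} applies with $k=d$ and with $\pi(j,m)=1$ exactly when $m\ge j$. Lemma~\ref{switch} gives a switch with $c=2^d$ and $s=4c$. The relative size of the $i$th share is $sw_i/(dc)=4w_i/d$.
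\end{proof}

The same construction allows an arbitrary rule for the coalitions that are close to the quota.

\begin{theorem}\label{rough}
Let $G$ be any simple game, and let $w_1,\ldots,w_n$ be positive reals with least value $a$ and spread $K$. Let $0\le\delta<1$, and suppose that $w(Y)-w(X)\le\delta a$ whenever $X$ wins and $Y$ loses. Then $\sigma(G)\le4K/(1-\delta)$.
\end{theorem}

\begin{proof}
For a large integer $N$ put $v_i=2^n\lceil Nw_i\rceil+2^{i-1}$. Distinct coalitions have distinct $v$-weights, since these differ modulo $2^n$. As $N\to\infty$ with $G$ fixed, $v(X)=2^nNw(X)+O(1)$ for all $X$. Let $d$ be the least of the $v_i$, let $T$ be the least $v$-weight of a winning coalition, and let $T'$ be the largest $v$-weight of a losing one. Then
\[
k=d-\max(0,T'-T)\ge2^nN(1-\delta)a-O(1),
\]
so $k\ge1$ for large $N$. Proposition~\ref{key} and Lemma~\ref{switch} give a scheme with relative share sizes $4v_i/k$. It remains to let $N\to\infty$.
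\end{proof}

A game is \emph{roughly weighted} if the coalitions heavier than some quota win and those lighter than it lose, the ties being decided in any way (Gvozdeva \& Slinko, 2011). The case $\delta=0$ shows that such a game has $\sigma(G)\le4K$ when its weights are positive and have spread~$K$. Equal weights give the $k$-uniform access structures, for which Applebaum, Beimel, Farr\`as, Nir and Peter (2019) obtained the ratio $O(k^2)$ with long secrets.

\subsection{Small integer weights}

Theorem~\ref{upper} improves on Shamir's scheme only when the least integer weight is at least~5. The binomial moduli give a saving as soon as it is at least~2.

\begin{proposition}\label{twothirds}
Let $G$ be a weighted game with integer weights $w_i\ge2$. Then $G$ has a perfect linear scheme in which the secret consists of three field elements and the $i$th share consists of $2w_i$.
\end{proposition}

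\begin{proof}
Let $T\ge2$ be the least weight of a winning coalition. The dealer chooses scalar polynomials $f$ and $g$ with $\deg f\le T$ and $\deg g<T$. Player $i$ receives both of them modulo the polynomial $p_i$ of Lemma~\ref{binomial}. The secret is $(f_{T-1},\,f_1+g_1,\,g_0)$.

Let $X$ be winning and let $p_X$ divide $f$ and $g$. Then $g=0$. Also, either $f=0$, or $w(X)=T$ and $f$ is a constant multiple of $p_X$. By \eqref{gap} we have $f_1=f_{T-1}=0$, so the secret is zero.

Let $X$ be losing, and let $\alpha,\beta,\gamma$ range over $\F$. If $w(X)=T-1$, then $f=(\alpha+\beta z)p_X$ and $g=\gamma p_X$ give the secret $(\alpha,\beta c_X,\gamma c_X)$. If $w(X)\le T-2$, then $f=\alpha z^{T-1-w(X)}p_X$ and $g=(\gamma+\beta z)p_X$ give the secret $(\alpha,f_1+\beta c_X,\gamma c_X)$; here $p_\emptyset=c_\emptyset=1$. In both cases every value of the secret occurs, so \eqref{linear} holds.
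\end{proof}

\section{Lower Bounds}

The results of this section hold for all perfect schemes, linear or not. The idea is to watch a fixed set $Z$ of $r$ light players while another coalition moves back and forth across the quota. Each time the coalition rises across the quota in small steps, it gains $r$ units of information about the shares of $Z$. It is then brought down by removing heavy players, and it can forget no more than those players knew.

\begin{lemma}\label{zigzag}
Let $G=[q;w_1,\ldots,w_n]$ and $\alpha>0$. Let $R,Y,Z,X_1,\ldots,X_m$ be pairwise disjoint coalitions, with $|Z|=r\ge1$, such that
\begin{itemize}
\item[(i)] $w_y\le\alpha\le w_z$ for all $y\in Y$ and $z\in Z$;
\item[(ii)] $w(X_t)\ge w(Z)+\alpha$ for $t=1,\ldots,m$;
\item[(iii)] $R\cup Y$ wins and $R\cup Z\cup X_1\cup\cdots\cup X_m$ loses.
\end{itemize}
Then every perfect scheme for $G$ satisfies $h(Z)+\sum_th(X_t)\ge(m+1)r$. Consequently
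\[
\sigma(G)\ge\frac{(m+1)r}{r+|X_1|+\cdots+|X_m|}.
\]
\end{lemma}

\begin{proof}
We define coalitions $B_t\subset C_t$, $t=0,\ldots,m$. Each of them will consist of $R$, of $X_{t+1},\ldots,X_m$ and of a part of $Y$, and $B_t\cup Z$ will be losing. Start with $B_0=R\cup X_1\cup\cdots\cup X_m$. Given $B_t$, add to it the missing players of $Y$, one at a time, until it first becomes winning, and call the result $C_t$. This is possible by (iii), and $w(C_t)<q+\alpha$ by (i). If $t<m$, put $B_{t+1}=C_t\setminus X_{t+1}$. By (ii) the coalition $B_{t+1}\cup Z$ is again losing.

Write $Z=\{z_1,\ldots,z_r\}$ and $Z_i=\{z_1,\ldots,z_i\}$. Fix $t$ and $i\ge1$. Let $D$ be the first coalition on the way from $B_t$ to $C_t$ for which $D\cup Z_i$ wins. Then $D\ne B_t$, so $w(D\cup Z_i)<q+\alpha$. By (i) the coalition $D\cup Z_{i-1}$ loses. Conditioning does not increase entropy, and $C_t$ contains $D$ and determines the secret. So \eqref{pivot} gives
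\begin{align*}
h(z_i\mid B_t\cup Z_{i-1})&\ge h(z_i\mid D\cup Z_{i-1})\\
&=1+h(z_i\mid D\cup Z_{i-1}\cup\{0\})\ \ge\ 1+h(z_i\mid C_t\cup Z_{i-1}).
\end{align*}
Summing over $i$ we obtain
\begin{equation}\label{up}
h(Z\mid B_t)\ge r+h(Z\mid C_t).
\end{equation}
On the other hand, for $t<m$,
\begin{equation}\label{down}
h(Z\mid B_{t+1})\le h(X_{t+1}\cup Z\mid B_{t+1})\le h(X_{t+1})+h(Z\mid C_t).
\end{equation}
Using \eqref{up} and \eqref{down} alternately, we get $h(Z)\ge h(Z\mid B_0)\ge(m+1)r-\sum_th(X_t)$. The bound on $\sigma(G)$ follows because $h$ is subadditive.
\end{proof}

\begin{theorem}\label{lower}
Let $0<a\le b$. Let $G_1,G_2,\ldots$ be weighted games with weights in $[a,b]$, where $G_N$ has quota $q_N$ and set of players $P_N$. Suppose that, as $N\to\infty$,
\begin{itemize}
\item[(a)] both $q_N$ and $w(P_N)-q_N$ tend to infinity;
\item[(b)] for every $\varepsilon>0$, the number of players of weight at most $a+\varepsilon$ and the number of players of weight at least $b-\varepsilon$ both tend to infinity.
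\end{itemize}
Then $\liminf_{N\to\infty}\sigma(G_N)\ge b/a$.
\end{theorem}

\begin{proof}
Fix $0<\varepsilon<b$ and positive integers $r$ and $m$. Put
\[
u=\left\lceil\frac{(r+1)(a+\varepsilon)}{b-\varepsilon}\right\rceil,\qquad
y=\left\lceil\frac{(r+mu+1)b}{a}\right\rceil .
\]
For large $N$ we can find disjoint sets $X_1,\ldots,X_m$, each consisting of $u$ players of weight at least $b-\varepsilon$, and $r+y$ further players of weight at most $a+\varepsilon$. Let $Z$ consist of the $r$ heaviest of these further players and $Y$ of the rest, and let $\alpha$ be the least weight in $Z$. Then conditions (i) and (ii) of Lemma~\ref{zigzag} hold, and
\begin{equation}\label{enough}
w(Y)\ge w(Z\cup X_1\cup\cdots\cup X_m)+b.
\end{equation}

The total weight of the players chosen so far is bounded independently of $N$. By (a), for large $N$ the number $q_N-w(Y)$ is positive and does not exceed the total weight of the remaining players. Adding these one at a time, we find a coalition $R$ of them with
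\[
q_N-w(Y)\le w(R)<q_N-w(Y)+b.
\]
Together with \eqref{enough} this gives (iii). Hence $\liminf\sigma(G_N)\ge(m+1)r/(r+mu)$. Now let $m\to\infty$, then $r\to\infty$, and finally $\varepsilon\to0$.
\end{proof}

\section{The Main Theorem}

For a nonempty set $\Omega$ of positive reals let $\sigma(\Omega)$ be the supremum of $\sigma(G)$ over all weighted games $G$ with weights in $\Omega$. Let $K(\Omega)=\sup\Omega/\inf\Omega$, which may be infinite.

\begin{theorem}\label{main}
For every nonempty set $\Omega$ of positive reals,
\[
K(\Omega)\le\sigma(\Omega)\le4K(\Omega).
\]
In particular, the weighted games with weights in $\Omega$ have bounded optimal information ratio if and only if $K(\Omega)$ is finite. The upper bound is provided by linear schemes, and the lower bound holds for all perfect schemes.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{upper}. For the lower bound take any $a\le b$ in $\Omega$. Let $G_N$ have $N$ players of weight $a$, another $N$ players of weight $b$, and quota $N(a+b)/2$. Theorem~\ref{lower} gives $\sigma(\Omega)\ge b/a$.
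\end{proof}

We can now say for which sets of weights Shamir's scheme is optimal in the worst case.

\begin{corollary}
Let $\Omega$ be a finite set of positive integers with largest element $b$. If $1\in\Omega$, then $\sigma(\Omega)=b$. Otherwise $\sigma(\Omega)\le2b/3$.
\end{corollary}

\begin{proof}
Shamir's scheme gives $\sigma(\Omega)\le b$. If $1\in\Omega$, then Theorem~\ref{main} gives the reverse inequality. If $1\notin\Omega$, then Proposition~\ref{twothirds} applies.
\end{proof}

With two weights our bounds meet, up to a constant factor, for each individual game. The \emph{type} of a coalition is then the pair $(x,y)$, where $x$ is the number of its heavy players and $y$ is the number of its light ones.

\begin{theorem}
Let $G$ be a weighted game with two weights $a<b$, whose minimal winning coalitions have $\ell$ different types. Put $\mu=\min(\ell,b/a)$. Then
\[
\mu/5\le\sigma(G)\le4\mu .
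\]
\end{theorem}

\begin{proof}
List the types as $(x_1,y_1),\ldots,(x_\ell,y_\ell)$, where $x_1<\cdots<x_\ell$ and $y_1>\cdots>y_\ell$. For each $t$, independently, write the secret as a sum of two random summands. Share one among the heavy players with threshold $x_t$ and the other among the light players with threshold $y_t$. If one of the thresholds is zero, share the secret itself with the other threshold. This shows that $\sigma(G)\le\ell$. With Theorem~\ref{upper} we get $\sigma(G)\le4\mu$.

Since $\sigma(G)\ge1$, for the lower bound we may assume that $\mu>5$. Put $r=\lfloor b/a\rfloor-1$ and $m=\ell-4$. A minimal winning coalition of type $(x_2,y_2)$ contains a light player, so
\[
x_2b+y_2a<q+a\le x_1b+y_1a+a .
\]
Hence $y_1-y_2>b/a-1\ge r$, and there are disjoint sets $Y$ and $Z$ of $y_2$ and $r$ light players. Moreover $x_2+m+1\le x_{\ell-1}$. So we can choose a set $R$ of $x_2$ heavy players and $m$ further heavy players, which we take as the singletons $X_1,\ldots,X_m$.

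Conditions (i) and (ii) of Lemma~\ref{zigzag} hold with $\alpha=a$, and $R\cup Y$ wins. The coalition $R\cup Z\cup X_1\cup\cdots\cup X_m$ has weight less than $x_{\ell-1}b$. This is less than $q$, because the type $(x_{\ell-1},y_{\ell-1})$ is minimal and $y_{\ell-1}>0$. Thus (iii) holds too, and
\[
\sigma(G)\ge\frac{(m+1)r}{m+r}\ge\frac{\min(m+1,r)}2\ge\frac{\mu-3}2\ge\frac\mu5 .\qedhere
\]
\end{proof}

For an individual game the spread is in general only an upper estimate. For example, let one player win alone, and let the other $n-1$ win only all together. This game is a composition of two threshold games and is ideal, although each of its representations has spread greater than $n-2$. We leave open the description of all classes of weighted games with bounded information ratio, as well as the best constant in Theorem~\ref{main}.

\section*{References}

\begingroup
\small
\setlength{\parindent}{0pt}
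\setlength{\parskip}{3pt}

Applebaum, B., \& Arkis, B. (2018). On the power of amortization in secret sharing: $d$-uniform secret sharing and CDS with constant information rate. In \emph{Theory of Cryptography (TCC 2018)}.

Applebaum, B., Beimel, A., Farr\`as, O., Nir, O., \& Peter, N. (2019). Secret-sharing schemes for general and uniform access structures. In \emph{EUROCRYPT 2019}.

Asmuth, C., \& Bloom, J. (1983). A modular approach to key safeguarding. \emph{IEEE Transactions on Information Theory, 29}, 208--210.

Beimel, A., Tassa, T., \& Weinreb, E. (2008). Characterizing ideal weighted threshold secret sharing. \emph{SIAM Journal on Discrete Mathematics, 22}, 360--397.

Beimel, A., \& Weinreb, E. (2006). Monotone circuits for monotone weighted threshold functions. \emph{Information Processing Letters, 97}, 12--18.

Benhamouda, F., Halevi, S., \& Stambler, L. (2023). Weighted secret sharing from wiretap channels. In \emph{Information-Theoretic Cryptography (ITC 2023)}.

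Csirmaz, L. (1997). The size of a share must be large. \emph{Journal of Cryptology, 10}, 223--231.

Csirmaz, L., Mat\'u\v{s}, F., \& Padr\'o, C. (2021). \emph{Bipartite secret sharing and staircases}. arXiv:2103.04904.

Farr\`as, O., \& Guiot, M. (2024). Reducing the share size of weighted threshold secret sharing schemes via Chow parameters approximation. In \emph{Theory of Cryptography (TCC 2024)}.

Farr\`as, O., \& Guiot, M. (2025). \emph{Revisiting Beimel-Weinreb weighted threshold secret sharing schemes}. Cryptology ePrint Archive, Report 2025/168.

Farr\`as, O., \& Padr\'o, C. (2012). Ideal hierarchical secret sharing schemes. \emph{IEEE Transactions on Information Theory, 58}, 3273--3286.

Galibus, T., \& Matveev, G. (2007). Generalized Mignotte's sequences over polynomial rings. \emph{Electronic Notes in Theoretical Computer Science, 186}, 43--48.

Garg, S., Jain, A., Mukherjee, P., Sinha, R., Wang, M., \& Zhang, Y. (2023). Cryptography with weights: MPC, encryption and signatures. In \emph{CRYPTO 2023}.

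Gertner, Y., Ishai, Y., Kushilevitz, E., \& Malkin, T. (2000). Protecting data privacy in private information retrieval schemes. \emph{Journal of Computer and System Sciences, 60}, 592--629.

Gvozdeva, T., \& Slinko, A. (2011). Weighted and roughly weighted simple games. \emph{Mathematical Social Sciences, 61}, 20--30.

Hameed, A., \& Slinko, A. (2015). A characterisation of ideal weighted secret sharing schemes. \emph{Journal of Mathematical Cryptology, 9}. Preprint arXiv:1308.3763 (2013).

Morillo, P., Padr\'o, C., S\'aez, G., \& Villar, J. L. (1999). Weighted threshold secret sharing schemes. \emph{Information Processing Letters, 70}, 211--216.

Padr\'o, C., \& S\'aez, G. (2000). Secret sharing schemes with bipartite access structure. \emph{IEEE Transactions on Information Theory, 46}, 2596--2604.

Potechin, A. (2017). A note on amortized branching program complexity. In \emph{Computational Complexity Conference (CCC 2017)}.

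Shamir, A. (1979). How to share a secret. \emph{Communications of the ACM, 22}, 612--613.

\endgroup

\section{Appendix: Shorter Secrets}

For a weighted game, Proposition~\ref{key} needs a switch only for the comparison of two numbers. Smaller switches for this function can be built with standard tools: reduction of a comparison to equality tests, hashing, and an outer Reed--Solomon code.

\begin{proposition}
Let $G$ be a weighted game with integer weights, the least of which is $d\ge2$, and let $\lambda=\lceil\log_2d\rceil$.
\begin{itemize}
\item[(a)] Over every finite field with more than $w(P)$ elements, $G$ has a perfect linear scheme with a secret of $d$ field elements and relative share sizes $2\lambda w_i/d$.
\item[(b)] For $0<\varepsilon\le1$, the game $G$ has a perfect linear scheme with a secret of $2^{O(\lambda^2/\varepsilon)}\log w(P)$ bits and relative share sizes at most $(4+\varepsilon)w_i/d$.
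\end{itemize}
\end{proposition}

\begin{proof}
We use Proposition~\ref{key} with $k=d$ and with $\pi(j,m)=0$ exactly when $m<j$. For $0\le i<\lambda$ put
\[
x_i(j)=\lfloor j/2^i\rfloor,\qquad y_i(m)=\lfloor m/2^i\rfloor+1 .
\]
If $x_i(j)=y_i(m)$ for some $i$, then $m<j$. Conversely, if $m<j$, then there is exactly one $i$ for which $x_i(j)$ is odd and equal to $y_i(m)$. It is the highest binary position in which $j$ and $m$ differ.

(a) Identify $0,1,\ldots,d$ with distinct elements of $\F$. In the direct sum of $\lambda$ copies of $\F^2$ put
\[
U_j=\bigoplus_i\F\cdot(1,x_i(j)),\qquad V_m=\bigoplus_i\F\cdot(1,y_i(m)),
\]
and let $L_j$ be the sum of the first coordinates of all $\lambda$ components. If $m\ge j$, then $U_j\cap V_m=0$. If $m<j$, then the intersection contains one of the lines above, and $L_j$ is nonzero on it. So we have a switch of dimension $2\lambda$ and capacity~1.

(b) Put $\eta=\varepsilon/10$, and let $\tau$ be the least integer with $2^\tau\ge\lambda/\eta$. Regard $x_i(j)$ and $y_i(m)$, written in binary, as vectors of $\F_2^{\lambda+1}$. There are $N=2^{\tau(\lambda+1)}$ linear maps $\varphi\colon\F_2^{\lambda+1}\to\F_2^\tau$. For each of them define
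\[
\pi_\varphi(j,m)=1+\bigl|\{i\mid x_i(j)\text{ is odd and }\varphi(x_i(j))=\varphi(y_i(m))\}\bigr|\pmod2 .
\]
Two distinct vectors have the same image under a fraction $2^{-\tau}$ of the maps. Hence, for each pair $(j,m)$, we have $\pi_\varphi(j,m)=\pi(j,m)$ for all but at most $e=\lfloor\eta N\rfloor$ maps $\varphi$, which we call \emph{bad} for this pair.

An equality test on $\F_2^\tau$ is an inner product of two unit vectors of length $2^\tau$. So Lemma~\ref{switch} applies to $\pi_\varphi$ with $\rho=1+\lambda2^\tau$. It gives a switch $(U_j^\varphi,V_m^\varphi,L_j^\varphi)$ of dimension $4c$ and capacity $c=2^\rho$.

Let $\F$ be the smallest field of characteristic 2 with more than $\max(N,w(P))$ elements, and choose distinct nonzero elements $\theta_\varphi\in\F$. In the direct sum of the $N$ ambient spaces put $V_m=\bigoplus_\varphi V_m^\varphi$. Let $U_j$ consist of those $(v_\varphi)\in\bigoplus_\varphi U_j^\varphi$ for which there is a polynomial $g$ of degree less than $N-e$, with coefficients in $\F^c$, such that $L_j^\varphi v_\varphi=g(\theta_\varphi)$ for all $\varphi$. This polynomial is unique. Let $L_j$ return its $N-2e$ lowest coefficients. This map is surjective because all the $L_j^\varphi$ are.

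If $\pi(j,m)=1$ and $(v_\varphi)\in U_j\cap V_m$, then $g$ vanishes at $N-e$ or more points, so $g=0$. If $\pi(j,m)=0$, prescribe the $N-2e$ lowest coefficients of $g$ arbitrarily. By the Vandermonde determinant, the other $e$ coefficients can be chosen so that $g(\theta_\varphi)=0$ for all bad $\varphi$. For those $\varphi$ take $v_\varphi=0$. For the others take $v_\varphi\in U_j^\varphi\cap V_m^\varphi$ with $L_j^\varphi v_\varphi=g(\theta_\varphi)$. The resulting vector lies in $U_j\cap V_m$ and has the prescribed image.

We have obtained a switch for $\pi$ of dimension $4Nc$ and capacity $(N-2e)c$. Their quotient is at most $4/(1-2\eta)\le4+\varepsilon$. The secret consists of at most $dNc=2^{O(\lambda^2/\varepsilon)}$ elements of $\F$, which gives the stated length.
\end{proof}

\end{document}
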